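# Counting the spectral bands of real Wishart product matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

**We find the largest number of bands into which the asymptotic spectrum of a structured Wishart product matrix can split. Suppose that the limiting covariance spectra are compactly supported in $(0,\infty)$ and have $m_0,\ldots,m_L$ connected components, the largest count being $m_*$. Then the positive spectrum has at most $m_*\big(1+\sum_{\ell\neq *}(m_\ell-1)\big)$ bands, and this number is attained for every choice of widths. Thus $L$ factors with two-level row covariances and uncorrelated columns produce at most $2L$ bands, where earlier results allow $2^L$. The same sharp bound holds for free additive convolutions of compactly supported measures, and for free multiplicative convolutions of measures compactly supported in $(0,\infty)$. For two summands, it improves the known bound $2m_0m_1-1$ to $m_0m_1$. We also explain a gap closing observed by Zavatone-Veth and Pehlevan: with uncorrelated columns, $L\ge2$ identical two-level layers can have two bands, for some width and signal strength, if and only if the signal fraction is below $(2L-1)^{-2}$.**

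## 1 Introduction

This note concerns the support of the limiting eigenvalue distribution $\rho$ of

$$
\mathbf K=\frac{1}{n_L\cdots n_1}\mathbf X_1^\top\cdots\mathbf X_L^\top\mathbf X_L\cdots\mathbf X_1 ,
$$

with structured factors

$$
\mathbf X_1=\mathbf\Sigma_1^{1/2}\mathbf Z_1\mathbf\Sigma_0^{1/2},\qquad \mathbf X_\ell=\mathbf\Sigma_\ell^{1/2}\mathbf Z_\ell\quad(\ell\ge2).
$$

The $\mathbf Z_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ are independent standard Gaussian matrices, and the covariances $\mathbf\Sigma_\ell$ are deterministic. The depth $L\ge1$ is fixed, while the widths grow with $n_\ell/n_0\to\alpha_\ell\in(0,\infty)$.

Zavatone-Veth and Pehlevan [1] obtained a self-consistent equation for this ensemble, extending Müller's equation for unstructured factors [2]. They solved it numerically for covariances with a signal level and a noise level. One such layer split the spectrum into two bands. A second, identical layer closed the gap.

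This raises the question of how many bands depth can create. If the factors commuted, each layer could split every existing band, and $L$ two-level layers could give $2^L$ bands. We show that Gaussian mixing permits only $2L$. In general, if the limiting spectrum of $\mathbf\Sigma_\ell$ is a compact subset of $(0,\infty)$ with $m_\ell$ components, the exact maximum is

$$
B(\mathbf m)=m_*\Big(1+\sum_{\ell\ne *}(m_\ell-1)\Big),\tag{1}
$$

where $*$ is an index at which $m_\ell$ is largest.

### 1.1 Spectral bands in random matrix theory and free probability

For $L=1$, the support was described by Silverstein and Choi [3] when $\mathbf\Sigma_0=\mathbf I$. Couillet and Hachem [4] treated general $\mathbf\Sigma_0$ and obtained the bound $m_0m_1$. Applying their result one layer at a time gives $\prod_\ell m_\ell$, which is exponential in the depth.

The corresponding problem for free convolutions has developed as follows:

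- Under regularity assumptions, connected supports remain connected under additive [5] and multiplicative [6] convolution.
- Moreillon and Schnelli [7] bounded the number of components of $\mu_0\boxplus\mu_1$ by $2m_0m_1-1$.
- Belinschi, Bercovici, and Ho [8] removed the regularity assumptions from these results, and raised the problem of improving the bound.
- For multiplicative powers $t>1$ of a single measure, Huang and Zhong [9] showed that the number of components is nonincreasing in $t$.

To our knowledge, no subexponential bound was known for distinct factors.

Several of our tools have precedents. The two-factor support criterion is of the kind proved in [3, 4, 8]. We label gaps by taking the imaginary part of a logarithmic potential, as Banks *et al.* [10] did on trees. A related band mass formula is due to Alt, Erdős, and Krüger [11]. Our extremal examples exploit the fact that one spike can generate several outliers [12]. The passage from an exponential to a linear bound rests on Lemmas 3 and 4 below.

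### 1.2 Roadmap

- In §2.1, we introduce the branches of the self-consistent equation.
- In §2.2, we determine which branches give gaps, and how much mass lies above each gap. Proofs are in Appendix A.
- In §2.3, we apply this to the two-level models of [1], with details in Appendix B.
- In §3.1, we reduce band counting to a problem about inversion sets.
- In §3.2, we show that (1) is the exact maximum. The combinatorics and the extremal examples are in Appendix C.
- In §3.3, we treat free convolutions, with proofs in Appendix D.
- In §4, we discuss what remains open.

## 2 Subordination approach to locating the gaps

We first fix our assumptions. The matrices $\mathbf\Sigma_\ell$ are positive definite with uniformly bounded norms. Their eigenvalue counting measures, divided by $n_0$, converge weakly to measures $\nu_\ell$. Thus $\nu_\ell$ has total mass $\alpha_\ell$, with $\alpha_0=1$. Each $\operatorname{supp}\nu_\ell$ is a compact subset of $(0,\infty)$ with $m_\ell<\infty$ components, which may be points or intervals.

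A *band* is a component of $(0,\infty)\cap\operatorname{supp}\rho$. A *gap* is a component of $(0,\infty)\setminus\operatorname{supp}\rho$, including the unbounded one. We write $\mathbb H$ for the open upper half-plane.

### 2.1 The self-consistent equation and its branches

Set $\zeta=1/(\alpha_1\cdots\alpha_Lz)$ and define

$$
f(\zeta)=\int\frac{\lambda}{z-\lambda}\,\rho(d\lambda),\qquad f_\ell(y)=\int\frac{\lambda y}{1-\lambda y}\,\nu_\ell(d\lambda).
$$

The value $M=f(\zeta)$ is the moment generating function of [1]. In these variables, the self-consistent equation reads

$$
f_\ell(y_\ell)=M\quad(\ell=0,\ldots,L),\qquad \zeta M^L=\prod_{\ell=0}^Ly_\ell .\tag{2}
$$

Near $\zeta=0$, the relevant solution is $y_\ell=f_\ell^{-1}\circ f$. These *subordination functions* extend to analytic maps of $\mathbb H$ into itself (see §A.1).

The set of real $y$ with $\lambda y\ne1$ for all $\lambda\in\operatorname{supp}\nu_\ell$ consists of open intervals

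$$
R_{\ell,0}<R_{\ell,1}<\cdots<R_{\ell,m_\ell},
$$

the first of which contains $(-\infty,0]$. The function $f_\ell$ is strictly increasing on each, so each carries one real branch of $f_\ell^{-1}$. Let $k_{\ell,j}$ be the $\nu_\ell$-mass of the $j$ highest components of $\operatorname{supp}\nu_\ell$.

### 2.2 Gap labels for structured factors

For a real solution of (2) with $M\neq0$, put

$$
q_\ell=1-\frac{M}{y_\ell f_\ell'(y_\ell)} .
$$

When $\mathbf\Sigma_0=\mathbf I$, the edge condition found in [1] by the spherical spin glass method is $\sum_\ell q_\ell=1$. The next result selects the solutions that describe gaps.

**Theorem 1.**

(i) *On each gap, every $y_\ell$ is analytic and takes values in a single interval $R_{\ell,j_\ell}$. Call $\mathbf j=(j_0,\ldots,j_L)$ the address of the gap. For $z$ in the gap,*

$$
\rho\big((z,\infty)\big)=\sum_{\ell=0}^Lk_{\ell,j_\ell}.\tag{3}
$$

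*Distinct gaps have distinct addresses. A gap with a band to its left has $j_\ell\le m_\ell-1$ for all $\ell$.*

(ii) *An address $\mathbf j$ occurs if and only if there are $M\ne0$ and $y_\ell\in R_{\ell,j_\ell}$ with $f_\ell(y_\ell)=M$ for all $\ell$, such that either*

- *$M>0$ and $\sum_\ell q_\ell<1$, or*
- *$M<0$, exactly one $y_\ell$ is positive, and $\sum_\ell q_\ell>1$.*

By (3), the signal masses of different layers add.

### 2.3 Gaps for two-level factors

Following [1], take $\mathbf\Sigma_0=\mathbf I$ and $\alpha_1=\cdots=\alpha_L=\alpha$. A two-level layer has

$$
\nu_\ell=\alpha\big[\gamma\delta_\sigma+(1-\gamma)\delta_1\big],\qquad 0<\gamma<1<\sigma.\tag{4}
$$

**Theorem 2.**

(i) *Let $L\ge2$, and let layers $1,\ldots,L$ all have the same law (4). There is a threshold $\sigma_c\in[1,\infty]$, nondecreasing in $L$, such that there are two bands if $\sigma>\sigma_c$ and one otherwise. When there are two, the upper band has mass $L\alpha\gamma$. The threshold is finite if and only if*

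$$
\inf_{M>0}\left[\frac{M}{M+1}+L\left(\frac{\alpha\gamma}{M+\alpha\gamma}+\frac{M}{M+\alpha}\right)\right]<1 .\tag{5}
$$

*This holds for some $\alpha>0$ if and only if $\gamma<(2L-1)^{-2}$.*

(ii) *Let only the first layer have the law (4), with $\alpha\gamma<1$, and let the other covariances be identities. Fix $\alpha$, $\gamma$, and $\epsilon>0$, and set $\sigma_L=4\gamma L^2/(1-\gamma)$. For all sufficiently large $L$, there are two bands if $\sigma\ge(1+\epsilon)\sigma_L$, and one band if $\sigma\le(1-\epsilon)\sigma_L$.*

The example in Figure 3 of [1] has $\gamma=1/8$, just above the critical value $1/9$ for two layers. No signal strength, common width, or number of further identical layers can reopen its gap. By contrast, a gap placed only in the first layer, with $\alpha\gamma<1$, survives to a depth of order $\sqrt\sigma$.

## 3 Permutation approach to counting the bands

### 3.1 The inversion set method

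Theorem 1 leaves $\prod_\ell m_\ell$ possible addresses. To see that most of them cannot coexist, we compare points in different gaps.

For $a\neq b$, let $y_{ab}$ be the subordination function of the product formed from layers $a$ and $b$ alone. It equals $y_ay_b/M$ wherever $M\ne0$.

**Lemma 3 (sign rule).** *Take two points lying in gaps, and let $\Delta$ denote the change from the first to the second. If $\Delta M>0$, then*

$$
\Delta y_{ab}\,\Delta y_a\,\Delta y_b>0,
$$

*and $\Delta y_a$ and $\Delta y_b$ are not both negative.*

The *inversion set* of a sequence $w(1),\ldots,w(N)$ is $\{(s,t):s<t,\ w(s)>w(t)\}$. It is transitive: if it contains $(r,s)$ and $(s,t)$, then it contains $(r,t)$.

Order any collection of gap points by increasing $M$. Lemma 3 says that the inversion set of $y_{ab}$ is the disjoint union of those of $y_a$ and $y_b$. Decompositions of inversion sets also arise in the study of the Littlewood–Richardson cone [13]. We need the following extremal property.

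**Lemma 4 (counting).** *Let $\mathbf j(1),\ldots,\mathbf j(N)\in\mathbb Z^{L+1}$ be distinct. Suppose that coordinate $\ell$ takes at most $m_\ell$ values, and let $I_\ell$ be its inversion set. If $I_a\cap I_b=\emptyset$ and $I_a\cup I_b$ is transitive for all $a\ne b$, then $N\le B(\mathbf m)$.*

We prove Lemma 3 in §A.3 and Lemma 4 in §§C.1–C.2.

### 3.2 Bands for structured factors

**Theorem 5.** *Under the assumptions of §2, $\rho$ has at most $B(\mathbf m)$ bands. For every $\alpha_1,\ldots,\alpha_L>0$ and every $\mathbf m$, equality holds for some measures $\nu_\ell$ with exactly $m_\ell$ atoms.*

*Proof of the upper bound.* By Theorem 1 there are finitely many gaps, so each band has a gap immediately to its right. Choose one point in each of these $N$ gaps. Since $M$ is strictly monotone on a gap, we may choose and order the points so that $M(1)<\cdots<M(N)$.

Their addresses are distinct, and coordinate $\ell$ takes at most $m_\ell$ values. Because $f_\ell$ increases on each $R_{\ell,j}$, the sequences $j_\ell(s)$ and $y_\ell(s)$ have the same inversion set. Lemma 3 therefore supplies the hypotheses of Lemma 4. ∎

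The examples attaining the bound are constructed in §C.3. In them, the layer with the most levels provides $m_*$ bands, and each extra level of any other layer adds $m_*$ more.

### 3.3 Bands for free convolutions

The same count holds when the Gaussian factors are replaced by free rotations.

**Theorem 6.** *Let $\mu_0,\ldots,\mu_L$ be compactly supported probability measures on $\mathbb R$ whose supports have $m_0,\ldots,m_L$ components. Then the support of $\mu_0\boxplus\cdots\boxplus\mu_L$ has at most $B(\mathbf m)$ components. If the supports lie in $(0,\infty)$, the same holds for $\mu_0\boxtimes\cdots\boxtimes\mu_L$. Both bounds are attained for every $\mathbf m$.*

For two measures, the maximum $m_0m_1$ is the same as for classical convolution. The two maxima differ as soon as three of the measures have disconnected support.

## 4 Conclusion

With a bounded number of covariance components per layer, the number of bands of a Wishart product grows at most linearly with depth. Between any two gaps, at most one layer can move against the direction of $M$, and these reversals compose transitively. Together with the uniqueness of addresses, this determines the exact maximum.

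Our results concern the limiting distribution, with the widths taken to infinity before the depth. We have not treated finite-size outliers or depths comparable to the widths. Our extremal examples also use small signal fractions, and we do not know the maximum number of bands when those fractions are prescribed. Finally, the proof uses independence of the factors. It would be interesting to know whether correlations between layers can restore exponential growth.

## A Locating the gaps

In this appendix, we prove Theorem 1 and Lemma 3. Steps I–III are carried out for a class of functions that also covers Appendix D.

### A.1 Step I: Subordination

Let $\mathcal F$ be the class of functions

$$
f(y)=yh(y),\qquad h(y)=\int\frac{\tau(d\lambda)}{1-\lambda y},
$$

where $\tau\ne0$ is a finite positive measure with compact support in $[0,\infty)$. The functions $f_\ell$ of §2.1 correspond to $\tau(d\lambda)=\lambda\,\nu_\ell(d\lambda)$.

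Let $R(f)$ be the set of real $y$ with $\lambda y\neq1$ on $\operatorname{supp}\tau$. By Stieltjes inversion, it is the largest open set across which $f$ continues analytically with real values. On $R(f)$ we have $f'>0$ and $h'\ge0$. It contains $(-\infty,0]$, where $f\le0$.

For a probability measure $\mu$, write

$$
F_\mu(t)=\Big(\int\frac{\mu(d\lambda)}{t-\lambda}\Big)^{-1},\qquad \psi_\mu(y)=\int\frac{\lambda y\,\mu(d\lambda)}{1-\lambda y},\qquad \eta_\mu=\frac{\psi_\mu}{1+\psi_\mu}.
$$

We have $\eta_\mu(y)/y=1/y-F_\mu(1/y)$. The Nevanlinna representation of $F_\mu$ therefore identifies $\mathcal F$ with the transforms $\eta_\mu$ of compactly supported probability measures $\mu\ne\delta_0$ on $[0,\infty)$. The subordination theorem for $\boxtimes$ then takes the following form.

**Subordination theorem** ([14, 15]; see also [8, Theorem 5.1]). *For $f_1,f_2\in\mathcal F$, there is a unique $f=f_1\star f_2\in\mathcal F$ with $Mf^{-1}(M)=f_1^{-1}(M)f_2^{-1}(M)$ near $0$. It satisfies $\eta_{\mu_1}\star\eta_{\mu_2}=\eta_{\mu_1\boxtimes\mu_2}$. The germs $y_i=f_i^{-1}\circ f$ at $0$ extend to analytic maps $\mathbb H\to\mathbb H$.*

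By analytic continuation, on $\mathbb H$,

$$
y_1=\zeta h_2(y_2),\qquad y_2=\zeta h_1(y_1),\tag{6}
$$

and $f(\zeta)=f_i(y_i)=\zeta h_1(y_1)h_2(y_2)$.

The operation $\star$ is commutative and associative. For $f=f_0\star\cdots\star f_L$ and a nonempty set $S$ of layers, let $f_S$ be the product over $S$, and let $y_S=f_S^{-1}\circ f$. For $\ell\in S$, the map $y_\ell$ is $y_S$ followed by the subordination function of $f_\ell$ in $f_S$. Two-factor statements therefore apply to any grouping of the layers.

It remains to check that the function $f$ of §2.1 is $f_0\star\cdots\star f_L$. For a sequence of positive semidefinite matrices $\mathbf A$, let $f_{\mathbf A}(y)$ be the limit of $n_0^{-1}\operatorname{tr}[y\mathbf A(\mathbf I-y\mathbf A)^{-1}]$. Asymptotic freeness of orthogonally invariant matrices and multiplicativity of the $S$-transform [16, 17] give, in dimension $n_\ell$,

$$
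f_{\mathbf A^{1/2}\mathbf C\mathbf A^{1/2}}^{-1}=\frac{M+\alpha_\ell}{M}\,f_{\mathbf A}^{-1}f_{\mathbf C}^{-1}.
$$

For $\mathbf Z_\ell\mathbf Z_\ell^\top/n_0$, the Marchenko–Pastur law gives the inverse function $M/[(M+\alpha_\ell)(M+\alpha_{\ell-1})]$. Hence the map

$$
\mathbf A\mapsto n_0^{-1}\mathbf\Sigma_{\ell-1}^{1/2}\mathbf Z_\ell^\top\mathbf A\mathbf Z_\ell\mathbf\Sigma_{\ell-1}^{1/2}
$$

multiplies $f_{\mathbf A}^{-1}$ by $f_{\ell-1}^{-1}/M$. Iterating from $\mathbf A=\mathbf\Sigma_L$ proves the claim, and with it (2).

### A.2 Step II: Continuing to the real axis

Let $f=f_1\star f_2$. Consider two solutions $(\zeta,y_1,y_2)$ and $(\tilde\zeta,\tilde y_1,\tilde y_2)$ of (6). Write $M=\zeta h_1h_2$, and let $\Delta$ denote the tilded value minus the untilded one. Then $\Delta h_i=D_i\Delta y_i$, where

$$
D_i=\int\frac{\lambda\,\tau_i(d\lambda)}{(1-\lambda y_i)(1-\lambda\tilde y_i)}.
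$$

Substituting (6) into $\Delta y_1\Delta y_2-\zeta\tilde\zeta\,\Delta h_1\Delta h_2$, the cross terms cancel, and we obtain

$$
\Delta\zeta\,\Delta M=\Delta y_1\,\Delta y_2\,\big(1-\zeta\tilde\zeta D_1D_2\big).\tag{7}
$$

Call a real solution *physical* if $\zeta\in R(f)$ and the $y_i$ are the values of the subordination functions at $\zeta$. We use the same term for more than two factors.

**Lemma 7.**

(a) *The maps $y_i$ continue analytically across $R(f)$, where $y_i'>0$ and $y_i\in R(f_i)$.*

(b) *A real solution of (6) with $y_i\in R(f_i)$ is physical if and only if*

$$
\zeta^2h_1'(y_1)h_2'(y_2)<1.\tag{8}
$$

*Proof.* (a) On $\mathbb H$, for some $c>0$,

$$
\operatorname{Im}f=\operatorname{Im}y_i\int\frac{\tau_i(d\lambda)}{|1-\lambda y_i|^2}\ge \frac{c\,\operatorname{Im}y_i}{1+|y_i|^2}.
$$

Thus the Cayley transform of $y_i$ has modulus tending to one as $\zeta$ approaches $R(f)$. By Schwarz reflection, $y_i$ continues meromorphically across $R(f)$, with real values away from its poles.

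At a pole of $y_1$, the function $y_2=\zeta f/y_1$ would vanish. Then $y_1=\zeta h_2(y_2)$ would be bounded, a contradiction. The same holds for $y_2$. Since $y_i$ preserves $\mathbb H$, its derivative on $R(f)$ is positive. Finally, $f\circ y_i^{-1}$ continues $f_i$ locally with real values, so $y_i\in R(f_i)$.

(b) Differentiating any analytic family of solutions of (6) gives

$$
(1-\zeta^2h_1'h_2')\,y_1'=h_2+y_2h_2'=f_2'(y_2),
$$

and symmetrically for $y_2$. Together with (a), this shows that (8) is necessary.

Conversely, suppose that (8) holds. The implicit function theorem gives a local real-analytic family of solutions, with $y_1',y_2'>0$. For nearby $\zeta\in\mathbb H$, this family lies in $\mathbb H^2$. It suffices to show that (6) has only one solution in $\mathbb H^2$, because $f_1\circ y_1$ then continues $f$ across the given real point.

Apply (7) to a solution in $\mathbb H^2$ and its complex conjugate. Since $\zeta,M,y_1,y_2\in\mathbb H$, we get

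$$
|\zeta|^2E_1E_2<1,\qquad E_i=\int\frac{\lambda\,\tau_i(d\lambda)}{|1-\lambda y_i|^2}.
$$

For two such solutions at the same $\zeta$, Cauchy–Schwarz now gives $|\zeta^2D_1D_2|<1$. But (6) gives $\Delta y_i=\zeta^2D_1D_2\,\Delta y_i$. The solutions therefore coincide. ∎

### A.3 Step III: The sign rule

We prove Lemma 3 for any factors in $\mathcal F$ and any two points of $R(f)$. By Lemma 7(a), we may pass to $f_a\star f_b$. We rename $y_{ab},y_a,y_b$ as $\zeta,y_1,y_2$.

Since $\Delta M>0$, neither $\Delta y_i$ vanishes. Cauchy–Schwarz gives $D_i^2\le h_i'(y_i)h_i'(\tilde y_i)$, so (8) implies

$$
|\zeta\tilde\zeta D_1D_2|<1.\tag{9}
$$

Then (7) yields $\Delta\zeta\,\Delta y_1\,\Delta y_2>0$.

Suppose that both $\Delta y_i$ are negative. As $f_i$ increases on $(-\infty,0]$, both $y_i$ must be positive. The subordination functions are nonpositive on $(-\infty,0]$, so $\zeta>0$ and $M=y_1y_2/\zeta>0$. Hence $\tilde M>0$, which forces $\tilde\zeta,\tilde y_1,\tilde y_2>0$. From $M=y_ih_i$ and (6),

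$$
\frac{\Delta M}{\Delta y_1}=\frac{y_2}{\zeta}+\tilde y_1D_1,\qquad \frac{\Delta M}{\Delta y_2}=\frac{\tilde y_1}{\tilde\zeta}+y_2D_2 .
$$

Both expressions are negative. Thus $|D_1|>y_2/(\zeta\tilde y_1)$ and $|D_2|>\tilde y_1/(\tilde\zeta y_2)$, contradicting (9). ∎

### A.4 Step IV: Labels and the opening criterion

*Proof of Theorem 1(i).* Addresses exist by Lemma 7(a) and continuity. On $\mathbb H$, define

$$
U(\zeta)=-\int\log(1-\alpha_1\cdots\alpha_L\lambda\zeta)\,\rho(d\lambda),\qquad U_\ell(y)=-\int\log(1-\lambda y)\,\nu_\ell(d\lambda),
$$

using the principal logarithm. Then $\zeta U'=f$ and $yU_\ell'=f_\ell$. Take the logarithmic derivative of the product in (2), multiply by $M$, and integrate from $\zeta=0$. This gives

$$
U(\zeta)=\sum_{\ell=0}^LU_\ell(y_\ell(\zeta))-Lf(\zeta).\tag{10}
$$

As $z$ approaches a gap, the imaginary parts of $U$, $U_\ell(y_\ell)$, and $f$ tend to $\pi\rho((z,\infty))$, $\pi k_{\ell,j_\ell}$, and $0$, respectively. This proves (3).

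Distinct gaps have different masses above them, and hence different addresses. If a band lies to the left of $z$, the bound $\operatorname{rank}\mathbf K\le n_\ell$ gives

$$
k_{\ell,j_\ell}\le\rho((z,\infty))<\rho((0,\infty))\le\alpha_\ell=k_{\ell,m_\ell}.
$$

Thus $j_\ell<m_\ell$. ∎

*Proof of Theorem 1(ii).* Every gap contains points with $M\neq0$, so we need only identify the physical solutions with $M\ne0$ and $\zeta>0$.

We have $q=yh'/f'$ and $1-q=h/f'$. Therefore:

- if $M>0$, then $y>0$ and $0\le q<1$;
- if $M<0$ and $y<0$, then $q\le0$;
- if $M<0$ and $y>0$, then $q>1$.

For two factors, (6) gives $\zeta^2h_1'h_2'=q_1q_2/[(1-q_1)(1-q_2)]$. So (8) is equivalent to

$$
\frac{1-q_1-q_2}{(1-q_1)(1-q_2)}>0.\tag{11}
$$

At a physical solution, the value of $q$ for $f_1\star f_2$ is $q_1+q_2$. This follows by differentiating $\log|\zeta M|=\log|y_1y_2|$ with respect to $\log|M|$.

For $M>0$, induction on the number of factors now gives the condition $\sum_\ell q_\ell<1$.

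For $M<0$, condition (11) fails for any pair of positive entries, so at most one entry is positive. It always holds for a pair of negative entries, and their combined variable $y_1y_2/M$ is again negative. We may therefore combine all negative entries into one. To have $\zeta>0$, exactly one positive entry must remain, and (11) becomes $\sum_\ell q_\ell>1$. ∎

## B Computing the thresholds for two-level factors

In this appendix, we prove Theorem 2. Write $k=\alpha\gamma$. On its branch $j_\ell=0$, a layer with identity covariance has

$$
y_\ell=q_\ell=\frac{M}{M+\alpha_\ell},\qquad M>-\alpha_\ell.\tag{12}
$$

### B.1 Identical layers

Here $y_1=\cdots=y_L=y$, since these functions agree near $0$. The only possible address of a gap between bands is $(0,1,\ldots,1)$, and the mass above it is $Lk$. Such a gap has at least two positive $y_\ell$. By Theorem 1(ii), it exists exactly when

$$
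\frac{M}{M+1}+Lq<1\quad\text{for some }M>0,\tag{13}
$$

where $q$ is evaluated at the solution $y\in(1/\sigma,1)$ of $f_1(y)=M$.

Set $u=\sigma y/(\sigma y-1)>1$ and $w=y/(1-y)>0$. Then

$$
M=(\alpha-k)w-ku,\qquad \sigma=\frac{u}{u-1}\cdot\frac{1+w}{w},\qquad q=\frac{Q}{M+Q},
$$

where $Q=ku^2+(\alpha-k)w^2$.

Fix $M>0$ and let $u$ increase from $1$ to $\infty$. Then $w$ and $q$ increase, while $\sigma$ decreases from $\infty$ to $1$. So $q$ is continuous and strictly decreasing in $\sigma$, with

$$
\lim_{\sigma\to\infty}q=1-\frac{(\alpha-k)M}{(M+k)(M+\alpha)}=\frac{k}{M+k}+\frac{M}{M+\alpha}.\tag{14}
$$

This gives the threshold $\sigma_c$ and the criterion (5). Monotonicity in $L$ follows from (13), since $q\geq0$.

The minimum of (14) is $2\sqrt\gamma/(1+\sqrt\gamma)$, attained at $M=\alpha\sqrt\gamma$. Hence (5) requires $(2L-1)\sqrt\gamma<1$. If this inequality holds, the same choice of $M$ verifies (5) for small $\alpha$. ∎

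### B.2 One structured layer

The only possible address of a gap between bands is now $(0,1,0,\ldots,0)$. Let $L\ge2$. By (12) and Theorem 1(ii), this gap exists exactly when

$$
\frac{1}{yf_1'(y)}>\frac1{M+1}+\frac{L-1}{M+\alpha}\tag{15}
$$

for some $y\in(1/\sigma,1)$ with $M=f_1(y)>-\min(1,\alpha)$ and $M\neq0$. Here

$$
yf_1'(y)=\frac{k\sigma y}{(\sigma y-1)^2}+\frac{(\alpha-k)y}{(1-y)^2}>\frac{k}{\sigma y}+(\alpha-k)y\ge2\sqrt{\frac{k(\alpha-k)}{\sigma}}.\tag{16}
$$

If (15) holds, then

$$
(L-1)\,yf_1'(y)<M+\alpha<\frac{\alpha-k}{1-y}.
$$

Comparison with the term $(\alpha-k)y/(1-y)^2$ gives $y<1/L$. The lower bound in (16) then gives $\sigma>(1-1/L)^4\sigma_L$.

Conversely, take $y=\sqrt{k/[(\alpha-k)\sigma]}$. As $\sigma\to\infty$, we have $M\to-k>-\min(1,\alpha)$, and the ratio of the two ends of (16) tends to one. As $L\to\infty$, the ratio of the two sides of (15) is therefore $(1+o(1))\sqrt{\sigma/\sigma_L}$, uniformly for $\sigma\ge\sigma_L$. ∎

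## C Computing the maximum number of bands

We prove Lemma 4 by induction on $\sum_\ell m_\ell$, merging two adjacent values of one coordinate at each stage. We then construct the extremal examples.

Let $\mathbf e_a$ be the $a$-th unit vector. For $m_a\ge2$,

$$
B(\mathbf m)-B(\mathbf m-\mathbf e_a)\ge\max_{b\ne a}m_b.\tag{17}
$$

Indeed, if some index $b\ne a$ has $m_b=m_*$, the difference is $m_*$. Otherwise it is $1+\sum_{b\ne a}(m_b-1)$.

In particular, $B$ is increasing in each argument. We may therefore assume that coordinate $\ell$ takes exactly the values $0,\ldots,m_\ell-1$. If every $m_\ell=1$, then $N=1=B(\mathbf m)$.

### C.1 Step I: Choosing the values to merge

For each coordinate $a$ and each $1\le i\le m_a-1$, define

$$
u(a,i)=\min\{s:j_a(s)=i\},\qquad v(a,i)=\max\{s:j_a(s)=i-1\}.
$$

Choose $(a,i)$ to minimize $v-u$, which may be negative. Call two indices *twins* if their vectors have $a$-coordinates $i-1$ and $i$ and agree in every other coordinate.

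**Claim.** *If $s<t$, $j_a(s)=i$, and $j_a(t)=i-1$, then $s$ and $t$ are twins.*

*Proof.* We have $u\le s<t\le v$ and $(s,t)\in I_a$. Suppose that the two vectors differ in a coordinate $b\ne a$. Disjointness gives $j_b(s)<j_b(t)$. Choose $i'$ with $j_b(s)<i'\le j_b(t)$, and put $u'=u(b,i')$ and $v'=v(b,i')$.

We first show that $u'\ge u$. This is immediate unless $u'<s$, in which case $(u',s)\in I_b$. Transitivity then gives $(u',t)\in I_a\cup I_b$. Since $i'\le j_b(t)$, this pair is not in $I_b$, so $j_a(u')>i-1$. Disjointness at $(u',s)$ gives $j_a(u')\le i$. Thus $j_a(u')=i$, and $u'\ge u$.

Next, $v'\le v$. This is immediate unless $v'>t$, in which case $(t,v')\in I_b$. Transitivity and $j_b(s)\le i'-1$ give $(s,v')\in I_a$, so $j_a(v')<i$. Disjointness at $(t,v')$ gives $j_a(v')\ge i-1$. Thus $j_a(v')=i-1$, and $v'\le v$.

Minimality of $v-u$ now forces $u'=u$ and $v'=v$. Then $(u,v)\in I_a\cap I_b$, a contradiction. ∎

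### C.2 Step II: Counting the twins

Consider two distinct twin pairs $(s_1,t_1)$ and $(s_2,t_2)$, where $s_1,s_2$ have $a$-coordinate $i-1$. Let $\mathbf r_1\neq\mathbf r_2$ be their remaining coordinates, and assume $s_1<s_2$. Since $s_2$ and $t_1$ are not twins, the claim gives

$$
s_1<s_2<t_1.
$$

Along these three indices, the remaining coordinates read $\mathbf r_1,\mathbf r_2,\mathbf r_1$.

Suppose that $\mathbf r_1$ and $\mathbf r_2$ differ in two coordinates $b$ and $c$. Each of $I_b$ and $I_c$ then contains one of $(s_1,s_2)$ and $(s_2,t_1)$. By disjointness, they contain different ones. Transitivity puts $(s_1,t_1)$ in $I_b\cup I_c$, which is impossible for twins.

So any two of the vectors $\mathbf r$ differ in exactly one coordinate. This coordinate is always the same: if $\mathbf r_2$ and $\mathbf r_3$ differed from $\mathbf r_1$ in different coordinates, they would differ from each other in two. There are thus at most $\max_{b\ne a}m_b$ twin pairs.

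Delete one member of each twin pair, and merge the values $i-1$ and $i$ of coordinate $a$. The remaining vectors are distinct. By the claim, the merger changes no inversion among the remaining indices, so the hypotheses of Lemma 4 still hold. Induction and (17) give

$$
N\le B(\mathbf m-\mathbf e_a)+\max_{b\ne a}m_b\le B(\mathbf m).
$$

This proves Lemma 4. ∎

### C.3 Step III: Attaining the bound

Choose $\bar M>0$ so small that

$$
\sum_{\ell\ne *}\frac{\bar M}{\bar M+\alpha_\ell}<p,\qquad p=\frac{\alpha_*}{m_*(\bar M+\alpha_*)}.\tag{18}
$$

Define

$$
g(y)=-\frac{\bar M}{\bar M+\alpha_*}+p\sum_{j=1}^{m_*}\frac{j}{y-j},\qquad f_*(y)=\bar M+\frac{\bar M}{g(y)}.
$$

The function $g$ decreases between its poles. Its $m_*$ zeros are simple, with one in each interval $(j,j+1)$ for $1\le j<m_*$ and one in $(m_*,\infty)$. Hence $f_*$ has $m_*$ positive poles with negative residues. Also, $f_*(0)=0$ and $f_*(\infty)=-\alpha_*$. By partial fractions, $f_*$ is the function associated with a measure $\nu_*$ having $m_*$ atoms and total mass $\alpha_*$.

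The points $y=1,\ldots,m_*$ lie on the branches $0,\ldots,m_*-1$. At each of them, $f_*=\bar M$ and $q_*=1-p$. Temporarily give the other layers identity covariances. By (12), (18), and continuity, there is an open interval $J\subset(0,\infty)$ containing $\bar M$ on which $\sum_\ell q_\ell<1$ for all these branches of $f_*^{-1}$.

Let $d=\sum_{\ell\ne *}(m_\ell-1)$, and choose points

$$
M_0<\theta_1<M_1<\cdots<\theta_d<M_d\tag{19}
$$

in $J$. Partition the $\theta_i$ among the layers $\ell\ne *$, giving $m_\ell-1$ of them to layer $\ell$. For each $\theta_i$ given to layer $\ell$, move mass $\epsilon$ from the atom at $1$ to $1+\alpha_\ell/\theta_i$. This creates a pole of $f_\ell$ at $\theta_i/(\theta_i+\alpha_\ell)$.

As $\epsilon\to0$, the function $f_\ell$ converges to its unperturbed form, locally uniformly in the complex plane away from the poles. Thus $f_\ell(y)=M_i$ has a real solution converging to $M_i/(M_i+\alpha_\ell)$, and its $q_\ell$ converges to the value in (12). For small $\epsilon$, the branch index of this solution is the number of points $\theta_1,\ldots,\theta_i$ given to layer $\ell$.

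Each of the $d+1$ values $M_i$, combined with each of the $m_*$ branches of $f_*^{-1}$, therefore gives a different address with $\sum_\ell q_\ell<1$. By Theorem 1(ii), these are $m_*(d+1)$ distinct gaps. Each contains a point with $M>0$, whereas $M<0$ below the lowest band. Each therefore has a band immediately to its left. This completes the proof of Theorem 5. ∎

## D Counting the bands of free convolutions

In this appendix, we prove Theorem 6. The new feature is that the gaps must be ordered around a circle.

### D.1 Step I: The multiplicative bound

Let $\mu=\mu_0\boxtimes\cdots\boxtimes\mu_L$. We apply §§A.1–A.3 to $f_\ell=\eta_{\mu_\ell}$ and $f=\eta_\mu$, writing $\psi_\ell=\psi_{\mu_\ell}$ and $\psi=\psi_\mu$.

In the circle $\mathbb R\cup\{\infty\}$, the complement of $\{1/\lambda:\lambda\in\operatorname{supp}\mu_\ell\}$ consists of $m_\ell$ arcs. The function $\psi_\ell$ is finite and strictly increasing along each arc. Define the arcs of $\mu$ in the same way. It suffices to bound their number.

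Choose real points $\zeta_1,\ldots,\zeta_N$ in distinct arcs of $\mu$, with $\psi(\zeta_1)<\cdots<\psi(\zeta_N)$ and none of these values equal to $-1$. Then $\zeta_s\in R(f)$ and $f(\zeta_s)\neq1$. By Lemma 7(a), $\psi_\ell=f_\ell/(1-f_\ell)$ is analytic at $y_\ell(\zeta_s)$, so this point lies in an arc of $\mu_\ell$. Number those arcs in the positive direction, starting from the one containing $y_\ell(\zeta_1)$. This defines addresses $\mathbf j(s)$.

*The addresses are distinct.* Set $V_\mu(y)=-\int\log(1-\lambda y)\,\mu(d\lambda)$. Since $\psi\,d\log f=d\log(1+\psi)$, the calculation leading to (10) gives

$$
V_\mu(\zeta)=\sum_\ell V_{\mu_\ell}(y_\ell)-L\log(1+\psi(\zeta)).
$$

At $\zeta_s$, the imaginary part of the last term is a multiple of $\pi$. Modulo $\pi$, the imaginary part of each potential is constant on each of its arcs, and takes different values on different arcs. Thus the address determines the arc of $\mu$.

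*The inversion sets satisfy Lemma 4.* For distinct real numbers $w_1,\ldots,w_N$, call $(s,t)$ with $1<s<t$ a *circular inversion* if

$$
(w_s-w_1)(w_t-w_1)(w_t-w_s)<0.
$$

These are the inversions for the order obtained by going around the circle from $w_1$. They therefore form a transitive set.

The sequence $f(\zeta_s)$ has no circular inversions, since $f=\psi/(1+\psi)$ is an orientation-preserving Möbius function of $\psi$. The circular inversions of $y_\ell(\zeta_s)$ are exactly the inversions $I_\ell$ of $j_\ell(s)$. Indeed, $\psi_\ell$ increases along each arc, and $\psi(\zeta_1)$ is the smallest chosen value, so $y_\ell(\zeta_1)$ is the first chosen point in its arc.

Fix $a\ne b$ and $1<s<t$. Order the three points $\zeta_1,\zeta_s,\zeta_t$ by their values of $f$. Then $(s,t)\in I_a$ exactly when $y_a$ has an odd number of ordinary inversions on this ordered triple, and likewise for $b$. By the sign rule of §A.3, the ordinary inversion sets of $y_a$ and $y_b$ on the triple are disjoint, and their union is that of $y_{ab}$.

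If both had odd size, each would consist of one adjacent pair. Their union would then contain both adjacent pairs but not the outer pair, contradicting transitivity. Hence $I_a\cap I_b=\emptyset$. Adding parities shows that $I_a\cup I_b$ is the circular inversion set of $y_{ab}$, so it is transitive. Lemma 4 gives $N\le B(\mathbf m)$.

### D.2 Step II: The additive bound

Realize the $\mu_\ell$ as laws of free bounded self-adjoint operators $x_\ell$ with respect to a faithful trace, so that spectra equal supports. For small $\epsilon>0$, let

$$
c_\epsilon=(1+\epsilon x_L)^{1/2}\cdots(1+\epsilon x_0)^{1/2}.
$$

The law of $c_\epsilon^*c_\epsilon$ is the free multiplicative convolution of the laws of the $1+\epsilon x_\ell$. Moreover, $(c_\epsilon^*c_\epsilon-1)/\epsilon\to\sum_\ell x_\ell$ in norm, so the spectra converge in Hausdorff distance.

If the limiting spectrum has at least $N$ components, the same is therefore true for all small $\epsilon$. Step I gives $N\le B(\mathbf m)$. This argument also turns an additive example attaining the bound into a multiplicative one.

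### D.3 Step III: Attaining the bounds

We use Propositions 4.3 and 4.4 of [8]. Let $\mu_1,\mu_2$ be measures other than point masses. Write $F_i=F_{\mu_i}$ and $F=F_{\mu_1\boxplus\mu_2}$, and let $\omega_i$ be the additive subordination functions, so that $F=F_i\circ\omega_i=\omega_1+\omega_2-\mathrm{id}$. The propositions state:

- Suppose that $t_i\notin\operatorname{supp}\mu_i$, that $F_1(t_1)=F_2(t_2)=c$ is finite, and that $(F_1'(t_1)-1)(F_2'(t_2)-1)<1$. Then $t=t_1+t_2-c$ lies outside the support of the convolution, with $F(t)=c$ and $\omega_i(t)=t_i$.
- If an open interval avoids that support and $F$ is finite on it, then $\omega_i$ maps it continuously into $\mathbb R\setminus\operatorname{supp}\mu_i$.

With $q_i=1-1/F_i'(t_i)\in[0,1)$, the inequality reads $q_1+q_2<1$. Differentiating the subordination identity gives $1-1/F'(t)=q_1+q_2$. By induction, both statements extend to any number of summands, with the condition $\sum_\ell q_\ell<1$. Summands equal to $\delta_0$ can be omitted.

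Let $\mu_*$ be any probability measure with exactly $m_*$ atoms. For every $c>0$, the equation $F_{\mu_*}(t)=c$ has a solution with $q_*<1$ in each of the $m_*$ complementary intervals to the right of an atom.

Choose positive points as in (19), and partition the $\theta_i$ as before. For $\ell\ne *$, start from $\delta_0$ and move mass $\epsilon$ to each $\theta_i$ given to layer $\ell$. As $\epsilon\to0$, the equation $F_{\mu_\ell}(t)=M_i$ has a real solution tending to $M_i$, with $q_\ell\to0$.

For small $\epsilon$, we obtain $m_*(d+1)$ points outside the support of the convolution. Their subordination values lie in pairwise different tuples of complementary intervals. The Cauchy transform $1/F$ is positive at each point, so none lies to the left of the whole support.

If two of the points lay in one complementary interval, monotonicity of $1/F$ would make $F$ finite between them. The second statement would then force their tuples to agree. Hence the support has at least $m_*(d+1)=B(\mathbf m)$ components. ∎
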